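# Contexts Make Gaussian Process Optimization as Hard as Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a context really cost in Bayesian optimization? Is the information gain $\gamma_T$ the true measure of difficulty, or an artifact of upper-confidence proofs? Without contexts, the regret on a Gaussian process sample can lie far below $\sqrt{T\gamma_T}$, and a context kernel of rank $m$ multiplies $\gamma_T$ by at most $m$. We show that such contexts nevertheless change the problem qualitatively. For **every** kernel on $N$ actions, a linear context of dimension about $\log^2(NT)$ removes the benefit of adaptive sampling: a design fixed in advance has Bayes-optimal simple regret, up to logarithmic factors. For every homogeneous kernel, with one binary switch added to the actions, the optimal Bayesian cumulative regret is then $\tilde\Theta(\sqrt{T\gamma_T})$. For periodic Matérn kernels in dimension $d$ and fixed rank $m$, it is $\tilde\Theta(T^{(\nu+D)/(2\nu+D)})$, where $D=\min\{1,(\nu-1)_+\}\min\{m-1,d\}$. The exception is $\nu>2$ with $m\le d+1$, where our bounds differ by one in $D$. The CGP-UCB algorithm attains all of these upper bounds on cumulative regret.

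## 1 Introduction

Suppose we tune a system whose performance also depends on a few environmental features that we cannot control. Krause and Ong [1] model the payoff as a Gaussian process (GP) whose kernel is a product of an action kernel and a context kernel. They bound the regret of their algorithm, CGP-UCB, by the information gain of this product. They also show that a context kernel of rank $m$ multiplies the information gain by about $m$.

Does this calculation describe the actual difficulty of the problem? Without contexts it does not. A sample path has one maximizer, and an adaptive algorithm soon stops looking elsewhere. For smooth Matérn kernels the regret is $\tilde O(\sqrt T)$ although $\gamma_T$ grows polynomially [3, 5, 6]. One might therefore expect regret $\mathrm{poly}(m)\sqrt T$ with contexts, and no role for the information gain.

We show that this expectation fails. As the context varies, the optimal action moves, and the learner must be accurate wherever it goes. At polylogarithmic rank, the contexts of a *single* sampled payoff function produce nearly the same distribution of hard decisions as the whole prior. There is then nothing left to adapt to.

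In summary, we

- give a general method for Bayesian lower bounds, based on near ties between actions;
- prove, for every action kernel, that contexts of polylogarithmic rank make a fixed design optimal;
- prove a Bayesian converse to the information gain bound of [1];
- determine how the regret exponent of Matérn kernels depends on the rank.

## 2 Modeling Contexts with Finite-Rank Kernels

Let $k_S$ be a kernel on the action set $S$ with $k_S(s,s)\le1$, and let $\phi$ be its feature map into its reproducing kernel Hilbert space (RKHS) $\mathcal H$. Contexts lie on the unit sphere of $\mathbb R^m$, $m\ge2$, with $k_Z(z,z')=z\cdot z'$. Every context kernel of rank $m$ with unit diagonal is a restriction of this one. A sample from $GP(0,k_S\otimes k_Z)$ has the form
$$f(s,z)=F(s)\cdot z,$$
where the $m$ coordinates of $F$ are independent samples from $GP(0,k_S)$.

In round $t$ the learner sees $z_t$, chooses $s_t$, and observes $f(s_t,z_t)$ plus independent $N(0,1)$ noise. Its regret is $r_t=\max_sf(s,z_t)-f(s_t,z_t)$, and $R_T=\sum_{t\le T}r_t$. All expectations include the draw of $f$. Contexts may depend on past observations and on independent randomness, but have no other access to $f$. The posterior is therefore the usual Gaussian one.

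Write $\mathbb E_t$, $\mu_t$ and $\sigma_t$ for the posterior expectation, mean and standard deviation at the start of round $t$. CGP-UCB maximizes $\mu_t(s,z_t)+\sqrt\beta\,\sigma_t(s,z_t)$. Every algorithm has $\mathbb Er_t\ge\mathbb E\ell_t(z_t)$, where
$$\ell_t(z)=\mathbb E_t\max_sf(s,z)-\max_s\mu_t(s,z).$$
Our lower bounds use two context processes. *Uniform contexts* are i.i.d. uniform on the sphere. *Hardest contexts* take $z_t$ to maximize $\ell_t$.

Put $V_t=\sum_{\tau<t}\phi(s_\tau)\phi(s_\tau)^\top$. The information gain $\gamma_T$ of $k_S$ is the maximum of $\frac12\log\det(I+V_{T+1})$ over all action sequences. The posterior precision of $F$ is $I+M_t$, where
$$M_t=\sum_{\tau<t}\phi(s_\tau)\phi(s_\tau)^\top\otimes z_\tau z_\tau^\top\preceq V_t\otimes I.$$
Let $\sigma_t(s,s';z)$ be the posterior standard deviation of $f(s,z)-f(s',z)$, and let $x=\phi(s)-\phi(s')$. By the last display and Cauchy–Schwarz, every nonzero $b\in\mathcal H$ satisfies
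$$\sigma_t(s,s';z)^2\ \ge\ x^\top(I+V_t)^{-1}x\ \ge\ \frac{(b(s)-b(s'))^2}{\|b\|^2+\sum_{\tau<t}b(s_\tau)^2}.\tag{1}$$

For a finite action set of size $N\ge2$ and $T\ge2$, we abbreviate
$$\lambda=\log(NT),\qquad\Lambda=4\sqrt\lambda,\qquad\varepsilon=(NT)^{-2}.$$
In Sections 3 and 4, $c$, $C$ and $T_0$ are positive absolute constants.

## 3 Contested Pairs

Posterior uncertainty causes regret only when it concerns actions that are nearly tied for the optimum. Let $g$ be a Gaussian vector on $N$ points with arbitrary mean, and let $\sigma(s,s')\le2$ be the standard deviation of $g(s)-g(s')$. Call the pair $(s,s')$ *contested* if
$$\max g-\min\{g(s),g(s')\}\le\sigma(s,s')/\Lambda .$$
Let $W$ be the largest value of $\sigma(s,s')$ over contested pairs, allowing $s=s'$.

**Proposition 1** $\ \mathbb EW\le C\Lambda\,\big(\mathbb E\max g-\max\mathbb Eg+\varepsilon\big)$.

Let $W_t(z)$ be this quantity for the posterior of $f(\cdot,z)$. A *test context* is any function $z$ of the history and of independent randomness. For every test context,
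$$\mathbb EW_t(z)\le C\Lambda\,(\mathbb E\ell_t(z)+\varepsilon).\tag{2}$$
The left side involves only the true function and the posterior variances. We can therefore look for near ties under the prior, and control the learner through (1) alone.

## 4 Matching Bounds on the Contextual Regret

Our benchmark is a context-free, non-adaptive experiment. Given a distribution $\pi$ on $S$, observe $g\sim GP(0,k_S)$ once at each $s$, with noise variance $1/(T\pi(s))$. Let $\mu_\pi$ be the posterior mean, and define
$$\rho_T=\min_\pi\big(\mathbb E\max g-\mathbb E\max\mu_\pi\big).$$
This is the simple regret of the best fixed allocation of $T$ measurements.

**Theorem 1** *Let $k_S$ be any kernel on $N$ actions, and let the contexts be uniform.*

1. *If $m\ge16\lambda^2$, then every algorithm satisfies*
$$\mathbb Er_t\ge c\,\rho_T/\lambda^2-\varepsilon\qquad\text{for all }t\le T+1.$$
*In particular, $\mathbb ER_T\ge c\,T\rho_T/\lambda^2-1$.*

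2. *Draw $s_1,\dots,s_T$ i.i.d. from the minimizing $\pi$, ignoring contexts and observations. In round $T+1$, maximize the posterior mean. Then, for every $m$,*
$$\mathbb Er_{T+1}\le C\,m\lambda^3(\rho_T+\varepsilon).$$

Thus at rank $\lceil16\lambda^2\rceil$, no acquisition rule improves the simple regret of a fixed design by more than logarithmic factors. No smoothness or spectral assumption is needed. All proofs are in the Appendix.

We next identify the cumulative regret under arbitrary contexts. Call a kernel $k_0$ on a finite set $S_0$ *homogeneous* if it has unit diagonal and is invariant under a transitive group of permutations. Examples are all normalized stationary kernels on periodic grids, and Hamming kernels on sequences. We add a binary switch to the actions, taking $S=S_0\times\{1,2\}$ and $k_S=k_0\otimes I_2$. This at most doubles the information gain.

**Theorem 2** *Let $k_0$ be any homogeneous kernel, $k_S=k_0\otimes I_2$, $m\ge16\lambda^2$ and $T\ge T_0$. Under hardest contexts, every algorithm satisfies*
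$$\mathbb ER_T\ge c\,\sqrt{T\gamma_T}\,/\lambda^2 .$$
*Under every context process, CGP-UCB with $\beta=\Lambda^2$ satisfies $\mathbb ER_T\le C\sqrt{m\lambda T\gamma_T}$.*

The upper bound is essentially that of [1]. The lower bound is new, and shows that this bound is tight kernel by kernel when $m$ is polylogarithmic.

## 5 Application to Matérn Kernels

### 5.1 Regret as a Function of the Rank

Let $S$ be the torus $(\mathbb R/\mathbb Z)^d$, with no added switch, and let
$$k_S(s,s')=\sum_{\xi\in\mathbb Z^d}a_\xi\cos\big(2\pi\xi\cdot(s-s')\big),\qquad a_\xi=a_{-\xi}\asymp(1+|\xi|)^{-2\nu-d},\qquad\sum_\xi a_\xi=1.$$
This includes the periodized Matérn kernel of any smoothness $\nu>0$. Define
$$\alpha=\min\{1,(\nu-1)_+\},\qquad D=\alpha\min\{m-1,d\},\qquad e(x)=\frac{\nu+x}{2\nu+x}.$$
The information gain bound has exponent $e(d)$ at every rank [10].

**Theorem 3** *The following hold for $T\ge T_0$. The constants $C$ and $T_0$ depend on the kernel, and in parts 2 and 3 also on $m$.*

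1. *Under every context process, CGP-UCB with $\beta$ a sufficiently large multiple of $\log T$ satisfies*
$$\mathbb ER_T\le\min\big\{(m\log T)^{Cm}\,T^{e(D)},\ (m\log T)^{C}\,T^{e(d)}\big\}.$$

2. *If $\nu\le2$, then under uniform contexts every algorithm has $\mathbb ER_T\ge T^{e(D)}/(\log T)^C$.*

3. *If $\nu>2$, then under hardest contexts every algorithm has $\mathbb ER_T\ge T^{e(\min\{m-2,d\})}/(\log T)^C$. This matches part 1 when $m\ge d+2$.*

4. *If $\nu\le2$ and $m\ge4\log^2T$, then under uniform contexts every algorithm has $\mathbb ER_T\ge T^{e(d)}/(\log T)^C$.*

The number $D$ plays the role of a dimension: about $h^{-D}$ cells of side $h$ contain an action that is optimal for some context.

### 5.2 Examples

**One environmental variable.** Let $m=2$, so that the context is an angle. In every action dimension, the optimal regret is $\tilde\Theta(T^{1/2})$ for $\nu=1/2$, $\tilde\Theta(T^{4/7})$ for $\nu=3/2$, and $\tilde\Theta(T^{3/5})$ for $\nu=2$. Here smoothness makes the problem harder. On a rough path the optimum jumps among a few peaks, while on a smoother path it visits many more locations.

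**Many environmental features.** Let $\nu\le1$. The regret is $T^{1/2+o(1)}$ as long as $m=o(\log T/\log\log T)$. At $m=\lceil4\log^2T\rceil$ it is $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$, which is nearly linear for large $d$. A polylogarithmic change in the rank restores the full curse of dimensionality in the *actions*.

**Many objectives.** Uniform contexts are random linear scalarizations of $m$ objectives, as in [14] but with signed weights. Inequality (1) still holds if each query returns a noisy copy of the whole vector $F(s_t)$. Our lower bounds therefore hold under that richer feedback too.

## 6 Related Work

The information gain bound is due to Srinivas et al. [2], and its contextual form to Krause and Ong [1]. Without contexts, Bayesian rates of order $\sqrt T$ were proved in one dimension [3, 4], and then as upper bounds for Matérn kernels with $\nu>2$ in any dimension [5, 6, 7]. Lower bounds of order $\sqrt{T\gamma_T}$ are known for the worst function in an RKHS ball [8], recently for general kernels [9]. They do not apply to GP samples, as the upper bounds just cited show. We know of no earlier Bayesian lower bound of that order for polynomially growing $\gamma_T$.

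Our Matérn upper bound counts near-optimal cells, as in contextual zooming [11] and Brownian optimization [12], and uses local information gain, as in [13, 5]. The new step is the count itself. The exponent $\nu-1$ has a one-dimensional precedent in the dimension of the regular points of the Burgers equation [15, 16].

Lemma A.1 is a relative form of Nazarov's bound on the Gaussian surface area of a polytope, and follows his argument as presented in [17]. Rotating a Gaussian field to study its maximizer is standard in the theory of chaos [18]. Lemma A.3 uses Nelson's hypercontractivity [19], in the spirit of the subspace sampling theorem of Klartag and Regev [20].

## 7 Conclusions

Adaptive Bayesian optimization beats experimental design by concentrating on one optimum. A context of polylogarithmic dimension removes this advantage for every prior. For homogeneous kernels with a switch, the information gain then gives the optimal regret, and CGP-UCB attains it up to logarithmic factors.

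Three questions remain open here. We do not know the exact Matérn exponent for $\nu>2$ and $m\le d+1$. We do not know whether the switch in Theorem 2 can always be removed. The critical rank is located only between $\log T/\log\log T$ and $\log^2T$.

## A Regret Bounds for General Kernels

Let $\Phi$ be the standard normal distribution function. Note that $\Lambda\ge4$ and $e^{-\Lambda^2/2}=(NT)^{-8}$.

**Lemma A.1** *Let $(X_i)$ be at most $N$ jointly Gaussian variables with unit variances and arbitrary means. Then $Q(\eta)=\Pr\{\max_iX_i\ge\eta\}$ is absolutely continuous, and $-Q'\le(1+\Lambda)(Q+\varepsilon)\le2\Lambda$ almost everywhere.*

**Proof** Delete duplicates, so that ties have probability zero. Write $X_i=\mathbb EX_i+v_i\cdot\xi$ with $\xi$ standard Gaussian and $|v_i|=1$. Splitting according to the maximizing index gives the density
$$-Q'(\eta)=\sum_i\Phi'(b_i)\,q_i,\qquad b_i=\eta-\mathbb EX_i,\qquad q_i=\Pr\{X_j<\eta\ \ \forall j\ne i\mid X_i=\eta\}.$$
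Let $P$ be the polyhedron $\{\xi:\max_iX_i\le\eta\}$. Consider the points $y+\tau v_i$, where $\tau>0$ and $y\in P$ has only its $i$th constraint tight. They form a set of Gaussian measure $q_i(1-\Phi(b_i))$. These sets lie outside $P$, and they are disjoint because $y$ is the nearest point of $P$. Hence $\sum_iq_i(1-\Phi(b_i))\le Q(\eta)$.

Finally, $\Phi'(b)\le(1+\Lambda)(1-\Phi(b))$ for $b\le\Lambda$ by Mills' ratio, and $\Phi'(b)\le\varepsilon/N$ for $b>\Lambda$. ∎

**Proof** [of Proposition 1] Let $a$ maximize $\mathbb Eg$, and fix $x\in(0,2]$. Apply Lemma A.1 to the variables $X_s=(g(s)-g(a))/\sigma(s,a)$ with $\sigma(s,a)\ge x/2$.

If $W\ge x$, the triangle inequality shows that some member $s$ of a pair attaining $W$ has $\sigma(s,a)\ge W/2$. Since $g(s)-g(a)\ge-W/\Lambda$, it has $X_s\ge-2/\Lambda$. Integrating the differential inequality from $-2/\Lambda$ to $1/\Lambda$ gives
$$\Pr\{W\ge x\}\le Q(-2/\Lambda)\le e^6\big(Q(1/\Lambda)+\varepsilon\big)\le e^6\Big(\Pr\Big\{\max g-g(a)\ge\frac x{2\Lambda}\Big\}+\varepsilon\Big).$$
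Now integrate over $x$. ∎

The next lemma goes in the other direction, and produces near ties from regret.

**Lemma A.2** *Let $g=\mu+w$ on $N$ points, with $\mu$ and $w$ independent Gaussian vectors and $w$ centered. Let $\omega(s,s')\le2$ be the standard deviation of $w(s)-w(s')$. For each integer $n\ge1$ there is a randomized function $Y=(s^0,s^1)$ of $g$, with $s^0$ a maximizer of $g$, such that*

*(i) $\mathbb E\max g-\mathbb E\max\mu\le2\Lambda n\,\mathbb E\omega(Y)+2\varepsilon$;*

*(ii) $g(s^0)-g(s^1)\le(2\Lambda/n)\,\omega(Y)$ with probability at least $1-\varepsilon$.*

**Proof** Let $w'$ be an independent copy of $w$, and put $g_\theta=\mu+w\cos\theta+w'\sin\theta$. Let $s(\theta)$ be the first maximizer of $g_\theta$ in a fixed order. Take $Y=(s(0),s(\pi/2n))$. It can be sampled from its conditional law given $g$.

The centered process $u=g_0-g_\theta$ has increments with standard deviation at most $\theta\omega$, and
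$$g(s(0))-g(s(\theta))\le u(s(0))-u(s(\theta)).$$
A union bound over pairs gives (ii).

For (i), take $\theta=\pi/2$. Since $s(\pi/2)$ is independent of $w$, we have $\mathbb Eg(s(\pi/2))\le\mathbb E\max\mu$. A standard normal $\xi$ has $\mathbb E(\xi-\Lambda)_+\le\Phi'(\Lambda)$, so summing over pairs gives
$$\mathbb E\max g-\mathbb E\max\mu\le2\Lambda\,\mathbb E\omega(s(0),s(\pi/2))+2\varepsilon.$$
The law of $(g_\theta,g_{\theta+\pi/2n})$ does not depend on $\theta$. The triangle inequality therefore bounds the last expectation by $n\,\mathbb E\omega(Y)$. ∎

The third lemma says that the history cannot predict which near tie a fresh context will produce.

**Lemma A.3** *Let $\chi:\mathbb R^S\to[0,1]$ satisfy $\mathbb E\chi(g)\le p$ for $g\sim GP(0,k_S)$, where $p\ge e^{-\sqrt m}$. Let $q(F)$ be the average of $\chi(f(\cdot,z))$ over uniform $z$. Then $\mathbb Eq^2\le16p^2$. Consequently, if $B$ is an event and $z$ is uniform and independent of $(F,1_B)$, then*
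$$\mathbb E\big[\chi(f(\cdot,z))1_B\big]\le4p\sqrt{\Pr(B)}.$$

**Proof** Assume $p\le1$. Given $z$ and $z'$, the processes $f(\cdot,z)$ and $f(\cdot,z')$ are copies $g,g'$ with correlation $\varrho=z\cdot z'$. Hypercontractivity [19] states that $\mathbb E\chi(g)\chi(g')\le\|\chi\|_{1+|\varrho|}^2$. This is at most $p^{2/(1+|\varrho|)}\le p^{2-2|\varrho|}$.

For independent uniform $z,z'$, the even moments of $\varrho$ are at most those of $N(0,1/m)$, so $\mathbb Ee^{x\varrho}\le e^{x^2/2m}$. Hence
$$\mathbb Eq^2\le p^2\,\mathbb Ee^{2|\varrho|\log(1/p)}\le2p^2e^{2\log^2(1/p)/m}\le16p^2.$$
The last claim is Cauchy–Schwarz applied to $\mathbb E[q1_B]$. ∎

**Proof** [of Theorem 1] For a design $\pi$, put $V_\pi=T\sum_s\pi(s)\phi(s)\phi(s)^\top$. In the decomposition $g=\mu_\pi+w$, a pair $y=(s,s')$ with $x=\phi(s)-\phi(s')$ has $\omega(y)^2=x^\top(I+V_\pi)^{-1}x$.

*Part 1.* Given the algorithm, let $\pi(s)=T^{-1}\sum_{\tau\le T}\Pr\{s_\tau=s\}$. Then $\mathbb EV_t\preceq V_\pi$. Define
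$$B_y=\{x^\top(I+V_t)^{-1}x<\omega(y)^2/64\}.$$
Use (1) with $b=(I+V_\pi)^{-1}x$. Its numerator is $\omega(y)^4$, and its denominator has mean at most $\omega(y)^2$. Markov's inequality gives $\Pr(B_y)\le1/64$.

Apply Lemma A.2 to $g=f(\cdot,z_t)$, with this decomposition and $n=\lceil16\Lambda^2\rceil$. By Lemma A.3,
$$\Pr\{Y=y,\ B_y\}\le\tfrac12\Pr\{Y=y\}\qquad\text{whenever }\Pr\{Y=y\}\ge e^{-\sqrt m}.$$
The remaining pairs have total probability at most $N^2(NT)^{-4}\le\varepsilon$.

If (ii) holds and $B_Y$ fails, the gap of $Y$ is at most $\omega(Y)/8\Lambda\le\sigma_t(Y;z_t)/\Lambda$. So $Y$ is contested and $W_t(z_t)\ge\omega(Y)/8$. Therefore
$$8\,\mathbb EW_t(z_t)\ge\tfrac12\mathbb E\omega(Y)-4\varepsilon.$$
Together with (i) and (2), this gives $\rho_T\le C\Lambda^4(\mathbb Er_t+\varepsilon)$.

*Part 2.* Let $\pi$ be the minimizer. Given all queries and contexts, the regret in round $T+1$ is at most $\mathbb E\max g\le\sqrt{2\lambda}$. So we may assume $m\le(NT)^2$.

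We use the matrix Chernoff bound [21]. If independent positive semidefinite $k\times k$ matrices have norm at most $1/b$ and their means sum to $I$, then their sum dominates $I/2$ except with probability $ke^{-b/8}$.

Here $\mathbb EM_{T+1}=V_\pi\otimes I/m$. Take $b=64\lambda$, split $bI$ into $\lceil b\rceil$ equal summands, and whiten $bI+M_{T+1}$ by its mean. Except with probability $\varepsilon$,
$$I+M_{T+1}\succeq\frac{bI+M_{T+1}}b\succeq\frac{(I+V_\pi)\otimes I}{K^2},\qquad K^2=128\,m\lambda.$$

Condition on the queries and contexts, which are independent of $F$, and suppose this bound holds. Split $g=f(\cdot,z_{T+1})$ into its posterior mean and a residual. The residual has increment metric $\omega'\le K\omega$.

Apply Lemma A.2 to this split with $n=\lceil2K\Lambda^2\rceil$. Except with probability $\varepsilon$, the gap of $Y$ is at most $\omega(Y)/\Lambda$. Then $Y$ is contested for the posterior of the benchmark experiment, and Proposition 1 gives $\mathbb E\omega(Y)\le C\Lambda(\rho_T+\varepsilon)$. By (i), the conditional regret is at most $CK^2\Lambda^4(\rho_T+\varepsilon)$. ∎

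**Proof** [of Theorem 2] *Upper bound.* The Bayesian decomposition of [22] gives $\mathbb Er_t\le\Lambda\,\mathbb E\sigma_t(s_t,z_t)+\varepsilon$. As in [1, 2],
$$\sum_t\sigma_t(s_t,z_t)^2\le2\log\det(I+M_{T+1})\le4m\gamma_T.$$
Cauchy–Schwarz completes the bound.

*Most actions stay uncertain.* Identify $S_0$ with the first copy, and let $\bar V=\frac T{|S_0|}\sum_{s\in S_0}\phi(s)\phi(s)^\top$. By symmetry, $\bar\sigma^2=\phi(s)^\top(I+\bar V)^{-1}\phi(s)$ does not depend on $s\in S_0$. It lies in $[1/(1+T),1]$.

Concavity of $\log\det$ and averaging over the group give $\gamma_T\le\log\det(I+\bar V)$. Also $T\bar\sigma^2=\operatorname{tr}\bar V(I+\bar V)^{-1}$, and $\log(1+v)\le(1+\log(1+T))\frac v{1+v}$ for $0\le v\le T$. Hence
$$\gamma_T\le C\lambda T\bar\sigma^2.\tag{3}$$

Put $K=10^4\Lambda^2$ and $\eta=\bar\sigma/(9K\Lambda)$. Call $s\in S_0$ *resolved* if $\phi(s)^\top(I+V_t)^{-1}\phi(s)<\bar\sigma^2/K^2$. Let $b_s=(I+\bar V)^{-1}\phi(s)$. By symmetry, the average of $b_s(s')^2$ over $s$ is the same for all $s'\in S_0$. So the average of $b_s^\top(I+V_t)b_s$ is at most that of $b_s^\top(I+\bar V)b_s=\bar\sigma^2$. By Cauchy–Schwarz, as in (1), at most a fraction $K^{-2}$ of $S_0$ is resolved.

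*Finding a tie.* Let $\ell=\mathbb E\max_z\ell_t(z)$. We show that $\ell\ge c\eta$, which with (3) proves the theorem. We may suppose $\ell\le\eta/100$.

Draw a uniformly random orthonormal pair $v,v'$, and put $z(\theta)=v\cos\theta+v'\sin\theta$. Let $\Delta(\theta)$ be the maximum of $f(\cdot,z(\theta))$ over the first copy minus its maximum over the second. Actions in the first copy lose at least $\Delta_-$, and actions in the second lose at least $\Delta_+$. Thus, given $v$ and $v'$,
$$\ell_t(z(\theta))\ge\min\{\mathbb E_t\Delta(\theta)_+,\ \mathbb E_t\Delta(\theta)_-\}.\tag{4}$$

Under the prior, $\Delta(0)$ and $\Delta(\pi/2)$ are independent and symmetric, with densities at most $2\Lambda$ by Lemma A.1. So $\Delta(0)>\eta$ and $\Delta(\pi/2)<-\eta$ with probability at least $0.2$. By (4) and Markov's inequality, discarding probability $0.02$ ensures that the two posterior means have these signs as well. Then $\theta\mapsto\mathbb E_t\Delta(\theta)$ has a root in $[0,\pi/2]$.

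Let $\hat\theta$ be the first root, or $0$ if there is none. At a root, (4) gives $\mathbb E_t|\Delta|\le2\max_z\ell_t(z)$. Hence
$$\Pr\{|\Delta(\hat\theta)|\le\eta\}\ge0.16.$$

*The tie is unresolved.* Take a grid of at most $3\Lambda/\eta$ angles $\theta_j$ with spacing $\eta/\Lambda$. Let $Y_j$ be the pair of maximizers of the two copies at $\theta_j$, with ties broken uniformly.

For $s\in S_0$, consider the event that $|\Delta(\theta_j)|\le5\eta$ and the first member of $Y_j$ is $s$. By symmetry, independence of the copies and Lemma A.1, it has probability at most $p=20\Lambda\eta/|S_0|$. For $T\ge T_0$ we have $p\ge e^{-\sqrt m}$.

By Lemma A.3 and Jensen's inequality, the probability that some $j$ has $|\Delta(\theta_j)|\le5\eta$ and a resolved first member is at most
$$\frac{3\Lambda}\eta\cdot4p\sum_{s\in S_0}\sqrt{\Pr\{s\text{ is resolved}\}}\le\frac{240\Lambda^2}K\le0.03.$$

Except with probability $\varepsilon$, every map $\theta\mapsto f(s,z(\theta))$ is $2\Lambda$-Lipschitz. If also $|\Delta(\hat\theta)|\le\eta$, then the grid angle nearest to $\hat\theta$ has $|\Delta(\theta_j)|\le5\eta$, and $Y_j$ has gap at most $9\eta$ in context $z(\hat\theta)$. Since $V_t$ is block diagonal across the copies, an unresolved first member gives $\sigma_t(Y_j;z(\hat\theta))\ge\bar\sigma/K=9\eta\Lambda$.

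Therefore $W_t(z(\hat\theta))\ge9\eta\Lambda$ with probability at least $0.1$. Inequality (2) yields $\ell\ge c\eta$ for $T\ge T_0$. ∎

## B Bounds for Matérn Kernels

Constants now depend on the kernel. The symbols $L,L_1,L_2,\dots$ denote factors between $1$ and $(m\log T)^C$. In the lower bounds they are at most $(\log T)^C$. Put $a=\min\{\nu,2\}$, so that $a=1+\alpha$ when $\nu>1$. An *$h$-cell* is a cube in a fixed partition of the torus into $O(h^{-d})$ cubes of diameter at most $h$.

We use three standard facts.

**(F1)** If $\psi$ is smooth and supported in the unit ball, and $h\le1/4$, then $\|h^\nu\psi((\cdot-s)/h)\|\le C_\psi$. This follows from $\|b\|^2=\sum_\xi|\hat b(\xi)|^2/a_\xi$. We fix one such function $\psi_0$ with $0\le\psi_0\le1=\psi_0(0)$.

**(F2)** For $|u|\le h\le1$, the vector $\phi(s+u)$ lies within $Ch^\nu\sqrt{\log(2/h)}$ of its Taylor polynomial at $s$ of degree $k=\lceil\nu\rceil-1$. Indeed, the squared error is at most $C\sum_\xi a_\xi\min\{(h|\xi|)^{2k},(h|\xi|)^{2k+2}\}$.

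**(F3)** Let $X$ be a continuous centered Gaussian process on a bounded set of fixed dimension, and suppose it is Hölder continuous in mean square. With probability at least $1-T^{-11}$, we have $|X_v|\le C\sqrt{\log T\cdot\operatorname{Var}X_v}+T^{-11}$ for all $v$. This follows from a union bound on a polynomially fine grid and the Dudley and Borell inequalities [23].

Let $G(s)$ be the $m\times d$ Jacobian of $F$ if $\nu>1$, and let $G=0$ otherwise. Suppose $m\le T$. Apply (F3) coordinatewise, with variances computed as in (F2). This gives an event $\Omega$ of probability at least $1-T^{-9}$ on which $\|G\|\le L_1$ and
$$|F(s+u)-F(s)-G(s)u|\le L_1h^a,\qquad\|G(s+u)-G(s)\|\le L_1h^\alpha\tag{5}$$
for all $s$, all $h\in[T^{-1/\nu},\sqrt d]$ and all $|u|\le h$. Moving a distance $h$ in the direction $G(s)^\top z$ shows that, on $\Omega$ and for $h\le1$,
$$s\text{ is }h^\nu\text{-optimal for }z\quad\Longrightarrow\quad|G(s)^\top z|\le2L_1h^{a-1}.\tag{6}$$

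### B.1 The Upper Bound

**Lemma B.1** *For $T^{-1/\nu}\le h\le1$, let $\mathcal N(h)$ be the number of $h$-cells containing a point that is $h^\nu$-optimal for some context. Then $\mathbb E[\mathcal N(h)1_\Omega]\le L^mh^{-D}$.*

**Proof** We show that a counted cell is close to the maximizer of one of a few slightly shifted prior samples.

*The shifts.* For each $s$ there is $b_s\in\mathcal H$ with $\|b_s\|\le(\log T)^{-1/2}$ and
$$b_s(s)-b_s(s')\ge(|s'-s|^a-h^a)/L_2\qquad\text{for all }s'.$$
For $\nu>2$, rescale $\sum_i\cos2\pi(s'_i-s_i)$. For $\nu\le2$, rescale $\sum_j2^{-j\nu}\psi_0(2^j(s'-s))$, summed over $h/4\le2^{-j}\le1/4$. This sum has norm $O(\log T)$ by (F1).

Let $x_s$ be a translate of a fixed smooth map from the torus to $\mathbb R^d$, with $x_s(s+u)=u$ for $|u|\le1/4$. Its coordinates have bounded norm in $\mathcal H$.

*A short list.* Put $\delta=c/(L_1L_2\sqrt{\log T})$. There is a fixed list of at most $L^mh^{-D}$ pairs $(z',p')$, all with $|p'|\le\delta L_1$, that has the following property on $\Omega$. For every $s$ and $z$, some listed pair satisfies
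$$|z'-z|\le\delta,\qquad|G(s)^\top(z'-z)-p'|\le\delta L_1h^\alpha.$$
If $m-1\le d$ or $\nu\le1$, take $p'=0$ and let $z'$ range over a $\delta h^\alpha$-net of the sphere. Otherwise, let $z'$ range over a $\delta$-net, and let $p'$ range over a $\delta L_1h^\alpha$-net of the ball of radius $\delta L_1$ in $\mathbb R^d$.

*Localizing the maximizer.* Suppose $\Omega$ holds and the cell with center $s$ is counted because of context $z$. By (5) and (6), $s$ is $4L_1h^a$-optimal for $z$. Choose $(z',p')$ as above, and set
$$\tilde f=f(\cdot,z')-p'\cdot x_s+b_s.$$
Apply (5). When $\nu>1$, also use $h^\alpha|u|\le h^a+|u|^a$; when $\nu\le1$ there is no linear term. We obtain
$$\tilde f(s')-\tilde f(s)\le CL_1h^a+C\delta L_1|s'-s|^a-|s'-s|^a/L_2 .$$
For small $c$, this is negative whenever $|s'-s|>H:=L_3h$. So $\tilde f$ belongs to the set $\mathcal A_s$ of functions whose maximizers all lie within $H$ of $s$.

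*Counting.* For a fixed listed pair, $\tilde f=g+b$, where $g\sim GP(0,k_S)$ and $b$ is deterministic with $\|b\|^2\le4/\log T$. Translation invariance gives $\Pr\{g\in\mathcal A_s\}\le CH^d$. The Cameron–Martin formula [24] and Hölder's inequality with exponent $q=\log T$ give
$$\Pr\{g+b\in\mathcal A_s\}\le(CH^d)^{1-1/q}\,e^{q\|b\|^2/2}\le C'H^d,$$
because $H\ge T^{-1/\nu}$. Sum over the list and over the $O(h^{-d})$ cells. ∎

**Proof** [of Theorem 3, part 1] We may assume $m\le T$, since always $\mathbb ER_T\le CT\sqrt m$. Posterior increments have smaller variance than prior increments, so (F3) applies to $f(\cdot,z_t)-\mu_t(\cdot,z_t)$. Except with probability $T^{-10}$,
$$r_t\le2\sqrt\beta\,\sigma_t(s_t,z_t)+2T^{-11}\qquad\text{for all }t\le T.$$
By Cauchy–Schwarz, the failure of this event or of $\Omega$ contributes $O(1)$ to $\mathbb ER_T$. We work on both events.

Fix $\eta_*\ge T^{-1/2}$. For dyadic $\eta\in[\eta_*,1]$, let class $\eta$ contain the rounds with $\eta/2<r_t\le\eta$. Put rounds with $r_t>1$ in class $1$; they have $r_t\le3\sqrt\beta$.

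In class $\eta$ we have $\sigma_t(s_t,z_t)\ge\eta/(8\sqrt\beta)$. With $h=\eta^{1/\nu}$, the actions of this class lie in $\mathcal N(h)$ cells, or in $O(1)$ cells if $\eta=1$. By (F2), each cell splits into $L$ pieces, on each of which $\phi$ stays within $\eta_0=\eta/(100\sqrt\beta)$ of a subspace of bounded dimension.

Consider the $n$ rounds of the class that fall in one piece, and let $\mathbf K$ be their Gram matrix. It is the sum of two positive semidefinite matrices, one of rank $O(m)$ and one of trace at most $n\eta_0^2$. Discarding the other observations only increases variances, so
$$\frac{n\eta^2}{64\beta}\le2\log\det(I+\mathbf K)\le Cm\log T+2n\eta_0^2.$$
Thus $n\le L/\eta^2$. Summing over pieces and classes, and applying Lemma B.1,
$$\mathbb ER_T\le T\eta_*+L^m\eta_*^{-1-D/\nu}.$$
Take $\eta_*=T^{-\nu/(2\nu+D)}$. Using $\mathcal N(h)\le Ch^{-d}$ instead gives the second bound. ∎

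### B.2 The Lower Bounds

Let $A$ be a regular grid on the torus whose size $N$ is a large power of $T$, and let $[s]$ be the grid point nearest to $s$. Choose it fine enough that its mesh is at most $T^{-10-1/\nu}$ and $\mathbb E\sup_s|g(s)-g([s])|\le T^{-10}$ for $g\sim GP(0,k_S)$.

Define $W_t$ using $A$, so that $\Lambda=O(\sqrt{\log T})$. For every test context $z$, rounding in (2) gives
$$\mathbb EW_t(z)\le C\Lambda\,(\mathbb E\ell_t(z)+T^{-4}),\tag{7}$$
provided that $z$ is uniform and independent of the history, or that $m$ is fixed.

Fix a round $t$ and a scale $h\in[T^{-1/\nu},1/8]$. Call $s$ *busy* if more than $h^{-2\nu}$ earlier actions lie within $h$ of it. Taking a maximal $2h$-separated subset shows that the busy set is covered by at most $Th^{2\nu}$ balls of radius $2h$.

**Lemma B.2** *If $s$ is not busy, then $\sigma_t(s,s';z)\ge c\,\kappa(s-s')$ for all $s'$ and $z$, where*
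$$\kappa(u)=h^\nu\min\{1,(|u|/h)^{\min\{\nu,1\}}\}.$$

**Proof** Use (1) with $b=\bar h^\nu\psi((\cdot-s)/\bar h)$ and $\bar h\le h$. The denominator is bounded, by (F1) and because $s$ is not busy. If $\nu<1$ or $|s-s'|\ge h/2$, take $\psi=\psi_0$ and $\bar h=\min\{h,|s-s'|\}$. Otherwise take $\bar h=h$, and let $\psi$ equal a suitable coordinate function on the ball of radius $1/2$. ∎

**Lemma B.3** *Let $z$ be uniform and independent of $F$ and the history, and let $s^*(z)$ maximize $f(\cdot,z)$ on $A$. Put $D'=D$ for fixed $m$, or $D'=d$ for $m\ge4\log^2T$. If $h^{D'}\ge T^{-2}$, then*
$$\Pr\{s^*(z)\text{ is busy}\}^2\le L\,Th^{2\nu+D'}.$$

**Proof** For an $h$-cell $I$, let $q_I=\Pr\{s^*(z)\in I\mid F\}$. The busy set meets $O(Th^{2\nu})$ cells. By Cauchy–Schwarz, it suffices to prove
$$\mathbb E\sum_Iq_I^2\le Lh^{D'}.$$

For $m\ge4\log^2T$ this follows from Lemma A.3, because $s^*(z)$ is uniform on $A$ and hence $\mathbb Eq_I\le Ch^d$. For $D'=0$ it is trivial.

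It remains to treat fixed $m$ and $\nu>1$. The left side is the probability that $s=s^*(z)$ and $s^*(z')$ share a cell, for independent uniform $z$ and $z'$. Write $z'=z\cos\theta+z^\perp\sin\theta$ with $\theta\in[0,\pi]$. Outside an event of probability $O(T^{-5})$, $\Omega$ holds and both grid maximizers are $h^\nu$-optimal. If they share a cell, then (5) and (6) imply
$$\sin\theta\cdot|G(s)^\top z^\perp|\le5L_1h^\alpha.$$

Given $z$ and $z'$, the process $f(\cdot,z^\perp)$ is independent of $s$. So $G(s)^\top z^\perp$ has a fixed nondegenerate Gaussian law on $\mathbb R^d$, independently of $\theta$. The two factors are at most $x$ with probabilities $O(x^{m-1})$ and $O(x^d)$, respectively.

A dyadic decomposition then shows that their product is at most $x\le1$ with probability $O(x^{\min\{m-1,d\}}\log(2/x))$. This gives the bound $Lh^D$. ∎

**Proof** [of Theorem 3, parts 2 and 4] Split $g=f(\cdot,z_t)$ as $\mu+w$, where $\mu$ contains the frequencies $|\xi|\le1/h$. Summing the remaining spectrum shows that, on $A$,
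$$\omega(s,s')\le\min\{Ch^\nu,\ C\Lambda\,\kappa(s-s')\}.\tag{8}$$

Since $\nu\le2$, the trigonometric polynomial $\mu$ has $\mathbb E\sup\|\nabla^2\mu\|\le Lh^{\nu-2}$. Let $\hat s$ maximize $\mu$ on the torus, so that $\nabla\mu(\hat s)=0$. Let $u=(\delta h,0,\dots,0)$ with $\delta\le1/4$. The frequencies $1/h<|\xi|\le2/h$ give $\omega(\hat s,\hat s+u)\ge c\delta h^\nu$. Choosing the better of $\hat s$ and $\hat s+u$ shows that
$$\mathbb E\max g-\mathbb E\max\mu\ge c\delta h^\nu-L\delta^2h^\nu.$$
With $\delta=c/2L$ this is at least $h^\nu/L_4$. The same bound holds on $A$, up to $T^{-10}$.

Apply Lemma A.2 on $A$ with $n=\lceil C'\Lambda^3\rceil$. It gives a pair $Y$ with first member $s^*(z_t)$ and $\mathbb E\omega(Y)\ge h^\nu/L_5$. Suppose that (ii) holds and $s^*(z_t)$ is not busy. For large $C'$, Lemma B.2 and (8) show that $Y$ is contested and $W_t(z_t)\ge\omega(Y)/C\Lambda$. Hence
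$$C\Lambda\,\mathbb EW_t(z_t)\ge h^\nu/L_5-Ch^\nu\big(\Pr\{s^*(z_t)\text{ is busy}\}+\varepsilon\big).$$

The factors $L$ are uniform over the allowed values of $h$. Choose $h$ so that $Th^{2\nu+D'}=(\log T)^{-C''}$ with $C''$ large. By Lemma B.3, the right side is then at least $h^\nu/2L_5$. Now (7) gives $\mathbb Er_t\ge T^{-\nu/(2\nu+D')}/L$ for every $t\le T$. ∎

**Proof** [of Theorem 3, part 3] Put $j=\min\{m-2,d\}$. We use test contexts $z=v/|v|$ supported on the first $j+2$ coordinates, where $v=(1,\tau,u)$ with $\tau\in\mathbb R$, $u\in\mathbb R^j$, and $|\tau|,|u|\le\tau_0$.

*A payoff with two peaks.* Take disjoint balls $B_1,B_2$ of radius $1/8$, with centers $o_1,o_2$ at distance $1/2$. Choose a smooth map $F^0$ from the torus to $\mathbb R^{j+2}$ with
$$F^0(s)=\big(-\tfrac12|s-o_1|^2,\ 1,\ (s-o_1)_{1:j}\big)\ \text{ on }B_1,\qquad F^0(s)=\big(-\tfrac12|s-o_2|^2,\ 0,\ 0\big)\ \text{ on }B_2,$$
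and with first coordinate at most $-1/128$ elsewhere.

Let $E$ be the event that the first $j+2$ coordinates of $F$ lie within $\zeta$ of $F^0$ in $C^2$ norm. Since $\nu>2$, the prior is a Gaussian measure on $C^2$. Its support is the closure of $\mathcal H$ [24], which is all of $C^2$. So $\Pr(E)$ is a positive constant.

Fix $\tau_0$ small, and then $\zeta$ much smaller. On $E$, the function $F\cdot v$ is strongly concave on each ball $B_i$, with an interior maximizer $s^{(i)}(\tau,u)$. Both of these maxima exceed all values outside the balls. Let $\Delta(\tau,u)$ be the first maximum minus the second. For $F^0$ it equals $\tau+|u|^2/2$.

On $E$ we have $\Delta(-\tau_0,u)<0<\Delta(\tau_0,u)$. The envelope theorem gives $\partial_\tau\Delta\ge1/2$ and $|\nabla_u\Delta|\le C$, and strong concavity gives $|\partial_\tau s^{(1)}|\le1$. Hence $\Delta(\cdot,u)$ has a unique root $\tau^*(u)$, which is $C$-Lipschitz in $u$.

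Put $\hat s(u)=s^{(1)}(\tau^*(u),u)$. The first-order condition says that $u$ equals $(\hat s-o_1)_{1:j}$ plus a term that is $C\zeta$-Lipschitz in $(\hat s,\tau^*,u)$. Therefore
$$|u-u'|\le3\,|\hat s(u)-\hat s(u')|.\tag{9}$$

*The test context.* Draw $u$ uniformly. By the intermediate value theorem, choose $\tau$ with $\mathbb E_t[\Delta(\tau,u)1_E]=0$. On $E$, actions in $B_1$ lose at least $\Delta_-/2$, and all other actions lose at least $\Delta_+/2$. Thus
$$\mathbb E\ell_t(z)\ge\tfrac14\,\mathbb E\big[|\Delta|1_E\big].\tag{10}$$

Choose $h$ so that $Th^{2\nu+j}$ is a small constant. By (9) and the covering of the busy set, given $F\in E$ and the history, $\hat s(u)$ lies farther than $h$ from every busy point with probability at least $1/2$. When $j=0$ there are no busy points.

Let $\eta=c'h^\nu/\Lambda$ with $c'$ small. If $\Pr\{E,\ |\Delta|>\eta\}\ge\Pr(E)/4$, then (10) gives $\mathbb E\ell_t(z)\ge c\eta$.

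Otherwise, with probability at least $\Pr(E)/4$, the event $E$ holds, $|\Delta|\le\eta$, and $\hat s(u)$ lies farther than $h$ from the busy set. In that case $|s^{(1)}(\tau,u)-\hat s(u)|\le2\eta$, so $[s^{(1)}]$ is not busy. The pair $([s^{(1)}],[s^{(2)}])$ has gap at most $2\eta$, and by Lemma B.2 its posterior standard deviation is at least $ch^\nu$. It is therefore contested, and (7) again gives $\mathbb E\ell_t(z)\ge c\eta$.

Hardest contexts satisfy $\ell_t(z_t)\ge\ell_t(z)$. Hence $\mathbb ER_T\ge cT\eta\ge c\,T^{e(j)}/\sqrt{\log T}$. ∎
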